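# A Linear Time $(2.512+\epsilon)$-Approximation for $k$-means with Multi-Swap Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Feng, Huang, Xu and Wang (NeurIPS 2023) gave a $(50(1+\frac1t)+\epsilon)$-approximation for Euclidean $k$-means whose running time is linear in the number of points. The best published polynomial-time ratio that we know of is $3+\ln 2+\epsilon\approx 3.694$. We give a $(2.512+\epsilon)$-approximation that opens at most $k$ centers, works in every dimension, and runs in time $O(ndk\log(\epsilon^{-1}\log k))+d\,k^{O_\epsilon(1)}$. The algorithm rounds the standard linear program by random swaps, each opening one center and deleting several fractional ones. The deletions are chosen by auxiliary linear programs that balance the needs of the affected points. The analysis uses a potential that charges each point for the spread of its fractional centers as well as for their distance.

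## 1 Introduction

Given a set $P\subset\mathbb R^d$ of $n$ points, the $k$-means problem asks for a set $C$ of at most $k$ centers that minimizes $\sum_{p\in P}\min_{c\in C}\|p-c\|^2$.

One line of work seeks good guarantees in time linear in $n$. The $k$-means++ seeding [2] has expected ratio $O(\log k)$. Lattanzi and Sohler [16] reached a constant by adding sampled single swaps, and Choo et al. [8] reduced the number of swaps needed. Huang et al. [11] swapped $t$ centers at once and obtained $50(1+\frac1t)+\epsilon$. Beretta et al. [5] obtained $10.48$ with sampled multi-swaps and $9+\epsilon$ with a richer neighborhood. The latter matches the locality gap found by Kanungo et al. [14].

A second line of work uses linear programming. Charikar et al. [7] obtained $4+\epsilon$, and Anand et al. [1] improved this to $3+\ln2+\epsilon$. Byrka et al. [6] introduced an iterative randomized rounding with ratio $4+\epsilon$, or $11/3$ if the number of centers need only be $k$ in expectation. Coresets make the dependence of such algorithms on $n$ linear, so these are the ratios to beat.

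The rounding of [6] is the closest earlier work and our starting point. It repeatedly opens a random fractional center and deletes others, and two of its features limit the ratio. First, a fractional center is deleted when one of its nearest neighbors opens, wherever the points that it serves may lie. Second, apart from a term for the open centers, its potential is a sum over individual fractional centers. It does not record that a point becomes easier to serve when its remaining fractional centers are close together.

### 1.1 Our Contributions

We change both features. The main contributions are as follows.

- We obtain ratio $2.512+\epsilon$ in time linear in $n$ and $d$ (Theorem 2). The same ratio holds in polynomial time when centers must come from a given finite set (Theorem 3).
- We choose deletions by a linear program and bound its value for arbitrary overlaps between fractional clusters (Lemma 4).
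- We add a pairwise term to the potential. We show that its decrease can be divided among the deleted centers, even when many are deleted together (Lemmas 2 and 3).

From [6] we take the open-and-delete process and the first and last terms of our potential. We also take from [6] the ideas of biasing the process and of splitting large deletions to control the number of centers. The final rounding step is due to Harris et al. [10]; see also [15]. Surplus centers are removed by a stability argument in the manner of [3, 9, 17]. We prove the versions of these steps that we need.

| Result | Approximation Guarantee | Method | Running Time |
|---|---|---|---|
| [16] | $509$ | Single-swap local search | $O(ndk^2\log\log k)$ |
| [11] | $50(1+\frac1t)+\epsilon$ | Multi-swap local search | $O(ndk^{2t+1}\log(\epsilon^{-1}\log k))$ |
| [5] | $10.48$ | Multi-swap local search | $nd\cdot\mathrm{poly}(k)$ |
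| [6, 7] | $4+\epsilon$ | LP rounding; dual fitting | polynomial |
| [1] | $3+\ln2+\epsilon$ | Dual fitting | polynomial |
| This paper | $2.512+\epsilon$ | Sampling + LP rounding | $O(ndk\log(\epsilon^{-1}\log k))+d\,k^{O_\epsilon(1)}$ |

Table 1: Guarantees for Euclidean $k$-means in arbitrary dimension.

Our result concerns a different algorithm from the local search of [11]. The exponent of $k$ in the additive term is large, and we make no claim about practical speed.

## 2 Preliminaries

Write $d(p,q)=\|p-q\|^2$, $d(p,C)=\min_{c\in C}d(p,c)$ and $x^+=\max(x,0)$, $x^-=(-x)^+$. Points may have weights $w_p>0$, and $\Delta(P,C)=\sum_{p\in P}w_p\,d(p,C)$. Let $Opt$ be the optimal cost with $k\ge2$ centers in $\mathbb R^d$.

For a finite candidate set $\Phi\subset\mathbb R^d$, let $Opt_j$ be the optimal cost with at most $j$ centers from $\Phi$. It is at least

$$LP_j=\min\Big\{\sum_{p,c}w_p\,d(p,c)x_{pc}\;:\;\sum_{c\in\Phi}x_{pc}=1,\ \ 0\le x_{pc}\le y_c,\ \ \sum_{c\in\Phi}y_c\le j\Big\}.$$

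Running times count arithmetic operations and random draws. All our linear programs have constraint matrices with entries in $\{0,\pm1\}$, so they can be solved in strongly polynomial time [18]. The next lemma is standard.

**Lemma 1** *For a finite multiset $F\subset\mathbb R^d$ with mean $\mu$ and any point $x$,*
$$\tfrac12\sum_{i,j\in F}d(i,j)=|F|\sum_{i\in F}d(i,\mu)\le|F|\sum_{i\in F}d(i,x).$$

An *$\epsilon$-coreset* of $P$ is a weighted set $\Omega$ with $\Delta(\Omega,C)\in(1\pm\epsilon)\Delta(P,C)$ for every set $C$ of $k$ centers. We use the following known results.

**Theorem 1**

*(a) [2, 20] In time $O(ndk)$, $k$-means++ sampling gives $k$ centers of expected cost at most $8(\ln k+2)Opt$, and $2k$ centers of expected cost $O(Opt)$.*

*(b) [4, Theorem 1] Given an $O(1)$-approximate solution, sensitivity sampling gives an $\epsilon$-coreset of size $\tilde O(k\epsilon^{-4})$ with constant probability. The sampling distribution is computable in time $O(ndk)$.*

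*(c) [13] If $\Phi$ consists of the means of all multisets of $\lceil1/\epsilon\rceil$ input points, then $Opt_k\le(1+\epsilon)Opt$.*

Part (c) holds for weighted inputs too. The mean of $s$ independent weighted samples from a cluster has expected cost $1+1/s$ times that of the centroid.

## 3 Linear Time Algorithm with Multi-Swap Rounding

The algorithm has three stages. It first shrinks the input to a coreset and builds a candidate set. It then rounds the linear program to $k+O_\epsilon(1)$ centers using Algorithm 1. Finally it removes the surplus centers. The following is our main result.

**Theorem 2** *For every fixed $\epsilon\in(0,\frac12)$, there is a randomized algorithm that returns at most $k$ centers of expected cost at most $(2.512+\epsilon)Opt$ in time $O(ndk\log(\epsilon^{-1}\log k))+d\,k^{O_\epsilon(1)}$.*

It follows from a version with prescribed candidates.

**Theorem 3** *For every fixed $\epsilon>0$, given a weighted set $P$ and candidates $\Phi$ in $\mathbb R^d$, one can find at most $k$ centers in $\Phi$ whose cost is at most $(2.512+\epsilon)Opt_k$ with probability at least $1/2$. The running time is $d\,(|P|+|\Phi|)^{O_\epsilon(1)}$.*

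The rounding represents a fractional solution by *tokens* of mass $1/N$, where $N=|\Phi|$. Each token is located at a candidate, and we use the same symbol for a token and its location. A *state* consists of a set $C$ of open centers, a set $U$ of remaining tokens, and a *list* $F_p\subseteq U$ with $|F_p|\le N$ for each point $p$. Put
$$\alpha_1=0.84,\qquad\alpha_2=0.672,\qquad\alpha=1+\alpha_1+\alpha_2=2.512 .$$

**Definition 1** *Price.* For $i\in F_p$ and $x\in\mathbb R^d$, the price to $p$ of replacing token $i$ by an open center at $x$ is
$$e_{pi}(x)=d(p,x)-(1+\alpha_1)d(p,i)-\frac{\alpha_2}{N}\sum_{j\in F_p}\Big[d(i,j)-d\Big(i,\frac{3p+x}{4}\Big)\Big].$$

**Definition 2** *Deletion rule.* For $i\in U$, let $Q_i=\{p:i\in F_p\}$. A deletion rule for $i$ consists of numbers $\kappa_{ij}\in[0,1]$ for $j\in U$, and $\nu_{ipl}\in[0,\kappa_{il}]$ for $p\in Q_i$ and $l\in U\setminus F_p$, such that
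$$\sum_{j\in U}\kappa_{ij}\le N,\qquad\sum_{l\notin F_p}\nu_{ipl}=\sum_{j\in F_p}(1-\kappa_{ij})\quad(p\in Q_i).$$
Its *value* is $\sum_{p\in Q_i}w_p\Lambda_{ip}$, where
$$\Lambda_{ip}=\sum_{l\notin F_p}\nu_{ipl}\,e_{pi}(l)-\sum_{j\in F_p}(1-\kappa_{ij})\,e_{pi}(j)^+ .$$

Informally, $\kappa_{ij}$ is the rate at which openings of $j$ delete $i$, and $\nu_{ipl}$ is the rate at which $p$ replaces $i$ by $l$. Finding a rule of minimum value is a linear program.

---

**Algorithm 1** Multi-Swap Rounding

**Input**: A weighted set $P$, candidates $\Phi$, an integer $k\ge1$, and $\epsilon\in(0,\frac1{20}]$.
**Output**: A set of centers in $\Phi$.

1. Solve $LP_k$. Let $U$ contain $\lceil Ny_c\rceil$ tokens at each $c\in\Phi$. Let $F_p$ be the $N$ tokens nearest to $p$, and let $C$ contain one arbitrary candidate.
2. Fix $\ell=\lceil2\ln(81/\epsilon)\rceil$, $L=\lceil8\ell/\epsilon\rceil$, $W=3N|U|$ and $T=\ell W/N$.
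3. Repeat $T$ times:
   - (a) Compute a minimum-value deletion rule for each $i\in U$. For $j\in U$, put $g_j=\sum_i\kappa_{ij}$ and $r_j=\max\{1,g_j/(LN)\}$.
   - (b) Draw at most one of the following *proposals*.
     - For each $j\in U$, with probability $r_j/W$: open $j$ and delete a random set $R\subseteq U$. Here $\Pr[i\in R]=\kappa_{ij}/r_j$, and $|R|$ is the floor or ceiling of $g_j/r_j$.
     - For each $i\in U$, with probability $(N-\sum_j\kappa_{ij})/W$: open nothing and delete $R=\{i\}$.
   - (c) If the proposal opens a center and $|R|<N$, discard it with probability $2/L$.
   - (d) Unless it is discarded, carry it out. If it opens $j$, add $j$ to $C$, and from each list $F_p$ containing $j$ remove all $i$ with $e_{pi}(j)<0$, using the prices from before this step. Then remove $R$ from $U$ and from every list.
4. Return $C\cup C'$, where $C'$ is given by Lemma 7.

---

The probabilities in step 3(b) sum to at most $1$, because $\sum_jr_j\le2|U|$. To sample $R$, place intervals of lengths $\kappa_{ij}/r_j$ end to end and take those hit by a uniformly shifted integer grid. In each iteration, each remaining token is proposed for deletion with probability exactly $N/W$.

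### 3.1 Analysis

This subsection gives the chain of lemmas leading to Theorem 3. The omitted proofs are in Appendix A. Define
$$G_p(F)=\frac{1+\alpha_1}{N}\sum_{i\in F}d(p,i)+\frac{\alpha_2}{2N^2}\sum_{i,j\in F}d(i,j),$$
$$\Psi_p=G_p(F_p)+\Big(1-\frac{|F_p|}{N}\Big)d(p,C),\qquad\Psi=\sum_pw_p\Psi_p .$$
Initially $|F_p|=N$ and $\frac1N\sum_pw_p\sum_{i\in F_p}d(p,i)\le LP_k$. By Lemma 1, the initial potential is at most $\alpha LP_k$.

The function $G_p$ is not additive over tokens. Nevertheless, the prices bound the effect of replacing any subset of a list.

**Lemma 2** *For all $R\subseteq F_p$ and $x\in\mathbb R^d$,*
$$G_p(F_p\setminus R)-G_p(F_p)+\frac{|R|}{N}d(p,x)\le\frac1N\sum_{i\in R}e_{pi}(x).$$

Next we describe the shape of a price and the amount that a point can afford to pay. We regard $\mathbb R^d$ as a coordinate hyperplane of $\mathbb R^{d+1}$.

**Lemma 3** *For every $p$ and $i\in F_p$ there are $\gamma_{pi}>0$, $\theta_{pi}\in[0.07,0.63]$ and $y_{pi}\in\mathbb R^{d+1}$ such that*
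$$e_{pi}(x)=\gamma_{pi}\big(d(i,x)-\theta_{pi}\|x-y_{pi}\|^2\big)\quad\text{for all }x\in\mathbb R^d,\tag{1}$$
*and*
$$\sum_{i,j\in F_p}\Big(e_{pi}(j)+\frac{\gamma_{pi}}2d(i,j)\Big)\le\alpha_1(N-|F_p|)\sum_{i\in F_p}d(p,i).\tag{2}$$

The central lemma shows that this amount pays for a deletion rule.

**Lemma 4** *Every token $i$ has a deletion rule of value at most $\sum_{p\in Q_i}w_p\sum_{j\in F_p}\frac{\gamma_{pi}}2d(i,j)$.*

These three lemmas imply that a proposal does not increase $\Psi$ in expectation. Step 3(c) disturbs this only slightly, and in exchange it keeps the number of centers close to $k$.

**Lemma 5** *If an iteration starts with potential $\Psi$, then the expected potential after it is at most $\big(1+\frac{8N}{LW}\big)\Psi$.*

**Lemma 6** *With probability at least $1-\epsilon/4$, after step 3 we have $|C|+|U|/N\le k+2+L^2\ln(4/\epsilon)$.*

Each token is unlikely to survive step 3. We can therefore afford a large factor on the remaining tokens, provided that the term $d(p,C)$ loses nothing.

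**Lemma 7** *Given any state, one can sample in polynomial time a set $C'\subseteq U$ with $|C'|\le\lceil|U|/N\rceil$ such that, for every $p$,*
$$\mathbb E\,d(p,C\cup C')\le\frac{81}{N}\sum_{i\in F_p}d(p,i)+\Big(1-\frac{|F_p|}{N}\Big)d(p,C).$$

**Lemma 8** *Let $c_\epsilon=3+\lceil L^2\ln(4/\epsilon)\rceil$. With probability at least $\epsilon/2$, Algorithm 1 returns at most $k+c_\epsilon$ centers of cost at most $(\alpha+7\epsilon)LP_k$.*

It remains to remove $c_\epsilon$ centers. If using fewer centers barely changes the optimum, we can run Algorithm 1 with a smaller $k$. Otherwise the next lemma applies. A *Lloyd step* assigns every point to a nearest center and then replaces each center by the best candidate in $\Phi$ for its cluster.

**Lemma 9** *Let $j\ge2$ and $\delta>0$, and suppose that $Opt_{j-1}>(1+\delta)Opt_j>0$. Let $C\subseteq\Phi$ satisfy $|C|\le j+c$ and $\Delta(P,C)\le3Opt_j$. Put $t=\lceil3200/\delta\rceil$. One can delete at most $t+c$ centers from $C$ and insert at most $t$ candidates so that $j$ centers remain and, after one Lloyd step, their cost is at most $\frac94Opt_j$.*

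**Proof of Theorem 3.** Assume $\epsilon\le1/20$, and put $c=c_\epsilon$ and $\delta=\epsilon/c$. If $k\le c$, enumerate all solutions. If $Opt_k=0$, the distinct input points form a solution.

Otherwise, for each $j\in\{k-c,\dots,k\}$, run Algorithm 1 with parameter $j$ a total of $O(\epsilon^{-1}\log c)$ times. Let $C_j$ be the cheapest output with at most $j+c$ centers, or an arbitrary single center if there is none. By Lemma 8, with probability at least $1/2$, every $C_j$ costs at most $(\alpha+7\epsilon)Opt_j\le3Opt_j$.

Apply to each $C_j$ every swap of the size allowed in Lemma 9, followed by a Lloyd step. Among the resulting sets and $C_{k-c}$, return the cheapest one with at most $k$ centers.

If $Opt_{j-1}\le(1+\delta)Opt_j$ for all $j\in\{k-c+1,\dots,k\}$, then $Opt_{k-c}\le e^\epsilon Opt_k$. In that case $C_{k-c}$ costs at most $(\alpha+7\epsilon)e^\epsilon Opt_k$. Otherwise, take the largest $j$ that violates the inequality. Then $Opt_j\le e^\epsilon Opt_k$, and Lemma 9 gives cost at most $\frac94e^\epsilon Opt_k$.

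Algorithm 1 runs in polynomial time, and there are $|\Phi|^{O_\epsilon(1)}$ swaps. Rescaling $\epsilon$ completes the proof. $\square$

### 3.2 Accelerating the Algorithm to Linear Time

**Proof of Theorem 2.** One *trial* has three steps.

1. Sample a set $A$ of $2k$ centers by Theorem 1(a), and weight each by the size of its cluster. Apply Theorem 3 to $A$, with candidate set $A$, to obtain $A'$.
2. Use $A'$ to sample a weighted set $\Omega$ by Theorem 1(b).
3. Build $\Phi$ from $\Omega$ by Theorem 1(c), and apply Theorem 3 to $(\Omega,\Phi)$.

The inequality $d(x,z)\le2d(x,y)+2d(y,z)$ gives $\Delta(P,A')\le2\Delta(P,A)+2\Delta(A,A')$. It also shows that the optimal cost of $A$ is at most $2\Delta(P,A)+2Opt$. Restricting centers to $A$ at most doubles this cost. Hence $A'$ is an $O(1)$-approximation with constant probability, and a trial has cost at most $(\alpha+O(\epsilon))Opt$ with constant probability.

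Run $O(\log(\epsilon^{-1}\log k))$ independent trials, so that all of them fail with probability at most $\epsilon/(8(\ln k+2))$. Independently run $k$-means++, and return the solution that is cheapest on $P$. By Theorem 1(a), the failure event adds at most $\epsilon\,Opt$ to the expected cost. Rescaling $\epsilon$ gives the stated ratio.

**Running Time Analysis.** A trial uses $P$ only to sample $A$, to sample $\Omega$, and to evaluate its output. This takes time $O(ndk)+k^{O_\epsilon(1)}$. The sets $A$, $\Omega$ and $\Phi$ have size $k^{O_\epsilon(1)}$, so all remaining work takes time $d\,k^{O_\epsilon(1)}$. Summing over the trials gives the stated bound. $\square$

## 4 Conclusion

Euclidean $k$-means has a $(2.512+\epsilon)$-approximation whose running time is linear in the number of points and in the dimension. We do not claim that this constant is tight, even for our rounding. It would also be interesting to reach the same ratio with a small power of $k$ in the running time.

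## A Missing Proofs in Section 3

### Proof of Lemma 2

Write $F=F_p$. We have
$$N\big(G_p(F)-G_p(F\setminus R)\big)=(1+\alpha_1)\sum_{i\in R}d(p,i)+\frac{\alpha_2}{N}\Big[\sum_{i\in R}\sum_{j\in F}d(i,j)-\frac12\sum_{i,j\in R}d(i,j)\Big].$$
By Lemma 1 and $|R|\le|F|$,
$$\frac12\sum_{i,j\in R}d(i,j)\le|F|\sum_{i\in R}d\Big(i,\frac{3p+x}4\Big).$$
So the right side of the identity is at least $\sum_{i\in R}\big(d(p,x)-e_{pi}(x)\big)$. $\square$

### Proof of Lemma 3

Assume $F=F_p$ is nonempty. Translate so that $p=0$, and let $u_i$ be the location of token $i$. Put $m=|F|/N$ and $\sigma=\alpha_2m\in(0,0.672]$. Let $\mathbb E_i$ and $\mathbb E_j$ denote independent uniform averages over $F$, and define
$$X=\mathbb E_i\|u_i\|^2,\qquad V=X-\|\mathbb E_iu_i\|^2,\qquad v_i=\mathbb E_j\,d(i,j).$$
Then $0\le V\le X$ and $\mathbb E_iv_i=2V$. Set
$$A=1+\frac\sigma{16},\qquad g=1-\frac{3\sigma}{16},\qquad q=\alpha_1-\frac{9\sigma}{16},\qquad\xi=g-\sigma .$$
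For $\sigma\in[0,0.672]$ we have
$$A\le1.042,\qquad q>0,\qquad\xi\ge0.2,\qquad\xi\ge0.4q,\qquad g^2\le1.7q .$$
By linearity or convexity, each of these needs checking only at the two endpoints. In particular, $\xi^2/q\ge0.08$.

*The form (1).* With $f=x-u_i$, Definition 1 expands to
$$e_{pi}(x)=A\|f\|^2+2g\langle u_i,f\rangle-\rho_i,\qquad\text{where }\rho_i=q\|u_i\|^2+\sigma v_i .$$
Let $s_i=\max\{0.08,\ g^2\|u_i\|^2/\rho_i\}$, reading $0/0$ as $0$. Then $s_i\in[0.08,1.7]$, and
$$e_{pi}(x)=(A+s_i)\|f\|^2-s_i\Big\|f-\frac{gu_i}{s_i}\Big\|^2-\Big(\rho_i-\frac{g^2\|u_i\|^2}{s_i}\Big).$$
The last bracket is nonnegative, so the extra coordinate of $y_{pi}$ can represent it. This gives (1) with $\gamma_{pi}=A+s_i$ and $\theta_{pi}=s_i/(A+s_i)\in[0.07,0.63]$.

*The inequality (2).* When $v_i>0$, Cauchy–Schwarz gives
$$g^2\|u_i\|^2=\big(\xi\|u_i\|+\sigma\|u_i\|\big)^2\le\Big(\frac{\xi^2}{q}+\frac{\sigma\|u_i\|^2}{v_i}\Big)\rho_i .$$
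Together with $\xi^2/q\ge0.08$, this yields $s_iv_i\le(\xi^2/q)v_i+\sigma\|u_i\|^2$, which also holds when $v_i=0$. Hence
$$\mathbb E_{i,j}\,\frac{\gamma_{pi}}2d(i,j)\le\Big(A+\frac{\xi^2}q\Big)V+\frac\sigma2X .$$
Since $\mathbb E_{i,j}\|u_i-u_j/4\|^2=\frac9{16}X+\frac12V$, Definition 1 gives
$$\mathbb E_{i,j}\,e_{pi}(j)=-qX-\frac{3\sigma}2V .$$
The sum of the last two right sides is
$$\Big(\frac{17\sigma}{16}-\alpha_1\Big)X+\Big(1-\frac{23\sigma}{16}+\frac{\xi^2}q\Big)V\ \le\ \Big(1-\frac{3\sigma}8+\frac{\xi^2}q-\alpha_1\Big)X,$$
because the coefficient of $V$ is positive and $V\le X$.

Dividing (2) by $N|F|$, it therefore suffices to show that $m\big(1-\frac{3\sigma}8+\frac{\xi^2}q\big)\le\alpha_1$. Multiplying by $\alpha_2q$, this is equivalent to $H(\sigma)\ge0$, where
$$H(\sigma)=0.4741632-2.15752\,\sigma+3.2525\,\sigma^2-1.62109375\,\sigma^3 .$$
Write $\sigma=0.6+s$, so that $s\le0.072$. Then
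$$\begin{aligned}H(\sigma)&=0.00039495-0.00530125\,s+(0.33453125-1.62109375\,s)s^2\\&\ge0.00039-0.006|s|+0.2s^2>0,\end{aligned}$$
since the last quadratic in $|s|$ has negative discriminant. $\square$

### Proof of Lemma 4

Fix $i$ and suppress it from the notation. If $Q$ is empty, take $\kappa=0$. Otherwise multiply $w_p$ by $\gamma_p$ and divide the prices of $p$ by $\gamma_p$, which does not change the value of any rule. With $b_j=d(i,j)/2$, Lemma 3 lets us write the prices as
$$e_{pj}=2b_j-\theta_p\|j-y_p\|^2,\qquad\max_p\theta_p\le9\min_p\theta_p .$$
Let $O_j=\{p\in Q:j\in F_p\}$, and write $w(O)=\sum_{p\in O}w_p$. We must show that the minimum value is at most $\sum_jb_jw(O_j)$. The program is feasible: take $\kappa$ to be the indicator of a longest list $F_p$ with $p\in Q$.

**Step 1: duality.** Use multipliers $w_pa_p$, with $a_p\in\mathbb R$, for the equalities, and $\lambda\ge0$ for $\sum_j\kappa_j\le N$. The Lagrangian is
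$$\sum_pw_p\Big[\sum_{l\notin F_p}\nu_{pl}(e_{pl}-a_p)+\sum_{j\in F_p}(1-\kappa_j)(a_p-e_{pj}^+)\Big]+\lambda\Big(\sum_j\kappa_j-N\Big).$$
Its minimum over $0\le\nu_{pl}\le\kappa_l$ and $\kappa\in[0,1]^U$ is $\sum_j\min(X_j,Y_j)-\lambda N$, where
$$X_j=\sum_{p\in O_j}w_p(a_p-e_{pj}^+),\qquad Y_j=\lambda-\sum_{p\notin O_j}w_p(a_p-e_{pj})^+ .$$
By strong duality, it suffices to bound this expression for all $(a,\lambda)$. By continuity we may assume $\lambda>0$.

We will find numbers $u_p\ge0$ with $\sum_pw_pu_p\le\lambda$ such that
$$\min(X_j,Y_j)\le\sum_{p\in O_j}w_p(b_j+u_p)\quad\text{for every }j.\tag{3}$$
Summing (3) over $j$ and using $|F_p|\le N$ then proves the lemma. If $\sum_pw_pa_p^+\le\lambda$, take $u_p=a_p^+$. From now on assume $\sum_pw_pa_p^+>\lambda$.

**Step 2: a location and a scale.** The following construction is analogous to the estimating equations for robust location and scatter [12, 19]. It is used only in the analysis.

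For $z\in K=\mathrm{conv}\{y_p:p\in Q\}$, $\tau>0$, $\varrho\ge1$ and $\zeta>0$, put $h=\varrho\zeta$ and
$$t_p=\min\Big\{\frac{\theta_p}{\varrho\tau},\ \frac{5/8}{\|y_p-z\|^2+h}\Big\},\qquad S_p=1-t_p\big(\|y_p-z\|^2+h\big)\in\big[\tfrac38,1\big).$$
Call $\chi\in[0,1]^Q$ *admissible* if $\chi_p(a_p-\tau S_p)=(a_p-\tau S_p)^+$ for all $p$, and write $\omega_p=w_p\chi_p$. Define
$$\phi_z=\sum_p\omega_pt_p(y_p-z),\qquad\phi_\tau=\sum_pw_p(a_p-\tau S_p)^+-\lambda,$$
$$\phi_\varrho=\sum_p\omega_p\big(t_p\|y_p-z\|^2-\tfrac14\big),\qquad\phi_\zeta=\sum_p\omega_p\big(\tfrac14-t_ph\big).$$
We claim that some choice of parameters and some admissible $\chi$ satisfy
$$\phi_z=0,\qquad\phi_\tau=0,\qquad\phi_\zeta=0,\qquad\phi_\varrho\le0,\qquad(\varrho-1)\phi_\varrho=0.\tag{4}$$

Let $\mathcal B=K\times[\tau_0,\tau_1]\times[1,\varrho_1]\times[\zeta_0,\zeta_1]$, with the endpoints chosen as follows.

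- Take $\tau_0>0$ with $\sum_pw_p(a_p-\tau_0)^+>\lambda$, and take $\tau_1=3\max_pa_p$. Then $\phi_\tau>0$ at $\tau_0$ and $\phi_\tau<0$ at $\tau_1$.
- Take $\varrho_1>1$ so large that every $t_p\|y_p-z\|^2<\frac14$ when $\varrho=\varrho_1$.
- Take $\zeta_0>0$ so small that every $t_ph<\frac14$ at $\zeta_0$, and $\zeta_1$ so large that every $t_ph>\frac14$ at $\zeta_1$. This is possible because $t_ph=\min\{\theta_p\zeta/\tau,\ \frac58h/(\|y_p-z\|^2+h)\}$ and $h\ge\zeta$.

Write $\phi=(\phi_z,\phi_\tau,\phi_\varrho,\phi_\zeta)$. Map $(x,\chi)\in\mathcal B\times[0,1]^Q$ to the set of pairs $(x',\chi')$ in which $x'$ maximizes $\langle\phi(x,\chi),\cdot\rangle$ over $\mathcal B$ and $\chi'$ is admissible at $x$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

At the fixed point, the endpoint signs force $\phi_\tau=0$, and so $\sum_p\omega_p>0$. They then force $\phi_\zeta=0$ and both conditions on $\phi_\varrho$. Finally, $\langle\phi_z,y_p-z\rangle\le0$ for all $p$. Summing with weights $\omega_pt_p$ gives $\|\phi_z\|^2\le0$. This proves (4).

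Set $u_p=(a_p-\tau S_p)^+$, so that $\sum_pw_pu_p=\lambda$. Since $\phi_\zeta=0$, some point has $t_ph\ge\frac14$. As the $\theta_p$ differ by a factor of at most $9$, every point has $\theta_ph/(\varrho\tau)\ge\frac1{36}$. Therefore
$$\tfrac38\le S_p\le\tfrac{35}{36}\quad\text{for all }p.\tag{5}$$

**Step 3: reduction to a scalar statement.** Fix $j$, and put
$$O=O_j,\qquad b=\frac{b_j}\tau,\qquad e_p=\frac{e_{pj}}\tau,\qquad D_p=\varrho t_p\|j-y_p\|^2,\qquad Z=\varrho\Big(1+\frac{\|j-z\|^2}h\Big)\ge1.$$
Then $e_p\le2b-D_p$, with equality whenever $S_p>\frac38$. Cauchy–Schwarz gives
$$\|j-y_p\|^2\le\big(\|y_p-z\|^2+h\big)\Big(1+\frac{\|j-z\|^2}h\Big),$$
and hence
$$D_p\le(1-S_p)Z.\tag{6}$$
With $\bar\omega=\sum_p\omega_p$, the conditions (4) give $\sum_p\omega_pS_p=\bar\omega/2-\phi_\varrho$ and $\sum_p\omega_pD_p=\bar\omega Z/4+\phi_\varrho$. Thus
$$\sum_p\omega_p(S_p+\iota D_p)\ge\bar\omega\,\frac{2+\iota Z}4\quad\text{for all }\iota\in[0,1].\tag{7}$$

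We have $a_p-u_p\le\tau S_p$, and $u_p-(a_p-e_{pj})^+\le\chi_p(e_{pj}-\tau S_p)$. So $X_j$ and $Y_j$ exceed the right side of (3) by at most $\tau I$ and $\tau J(b)$, respectively, where
$$I=\sum_{p\in O}w_p(S_p-b-e_p^+),\qquad J(b)=\sum_{p\notin O}\omega_p(2b-D_p-S_p)-b\,w(O).$$
It remains to prove that $I\le0$ or $J(b)\le0$.

**Step 4: three cases.** We use the affine function
$$\Gamma(S)=S-3b+(1-S)(8b-2)=-(8b-3)(S-b)-2(2b-1)^2 .$$

*Case 1: $Z\le8b-2$.* Here $b\ge\frac38$. If $S_p>b$, then $e_p=2b-D_p$, and (6) gives $S_p-b-e_p\le\Gamma(S_p)\le0$. So every term of $I$ is nonpositive.

*Case 2: $1\le8b-2\le Z$.* Take $\iota=(8b-2)/Z$. By (7), $\sum_p\omega_p(2b-\iota D_p-S_p)\le0$. Using (6) and $0\le\omega_p\le w_p$, we obtain
$$\begin{aligned}J(b)&\le\sum_{p\in O}\omega_p(S_p+\iota D_p-2b)-b\,w(O)\\&\le\sum_{p\in O}\big[\omega_p\Gamma(S_p)-(w_p-\omega_p)b\big]\ \le\ \sum_{p\in O}w_p\max\{\Gamma(S_p),-b\}.\end{aligned}$$
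We next find $\eta\ge0$ such that $\max\{\Gamma(S),-b\}\le-\eta(S-b)$ throughout the range (5).

- If $b\le\frac12$, take $\eta=8b-3$. Then $\Gamma(S)\le-\eta(S-b)$, and $\Gamma(S)\ge\Gamma(1)=1-3b\ge-b$.
- If $b>\frac12$, take $\eta=\frac{16b-7}{8b-3}$. The functions $\Gamma(S)$ and $-\eta(S-b)$ agree at $S=\frac38$. Also $\eta\le8b-3$, because $(8b-3)^2-(16b-7)=16(2b-1)^2$. Hence $\Gamma(S)\le-\eta(S-b)$ for $S\ge\frac38$. The remaining requirement is $\eta(\frac{35}{36}-b)\le b$. This is equivalent to $24b^2-\frac{230}9b+\frac{245}{36}\ge0$, which holds because the discriminant is $-\frac{20}{81}$.

It follows that $J(b)\le-\eta\sum_{p\in O}w_p(S_p-b)\le-\eta I$. So $I\le0$ or $J(b)\le0$.

*Case 3: $b<\frac38$.* Keep all $D_p$ and $S_p$ fixed, so that $J$ is affine in $b$. Clearly $J(0)\le0$. The bound on $J$ in Case 2 used only (5)–(7), and it applies at $b=\frac38$ with $\eta=0$. Hence $J(\frac38)\le0$, and so $J(b)\le0$.

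This proves (3) and the lemma. $\square$

### Proof of Lemma 5

First consider the change $\partial\Psi$ that results if the proposal is never discarded. Call $W$ times the probability of an event its *rate*. Fix $p$, and write $F=F_p$, $B=d(p,C)$ and $c_i=d(p,i)$. We bound $N\,\partial\Psi_p$ by a sum of terms.

*The proposal opens $j\in F$.* The new value of $d(p,C)$ is $\min(B,c_j)$. Apply Lemma 2 to all tokens that leave the list. This gives the following terms:

- $(N-|F|)\min(0,c_j-B)$, at rate $r_j$;
- $e_{pi}(j)$ for each $i\in F$, at rate $\kappa_{ij}$;
- $\min(0,e_{pi}(j))$ for each $i\in F$, at rate $r_j-\kappa_{ij}$.

The first and third kinds are nonpositive, so we may lower their rates to $1$ and $1-\kappa_{ij}$.

*Any other proposal.* If it opens $l\notin F$, mark each $i\in R\cap F$ with probability $\nu_{ipl}/\kappa_{il}$. If it opens nothing, mark nothing. Apply Lemma 2 to the marked tokens. Removing each unmarked token $i$ then lowers $G_p$ by at least $(1+\alpha_1)c_i/N$. This gives the following terms:

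- $e_{pi}(l)$ for each $i\in F$ and $l\notin F$, at rate $\nu_{ipl}$;
- $B-(1+\alpha_1)c_i$ for each $i\in F$, at total rate $N-\sum_{j\in F}\kappa_{ij}-\sum_{l\notin F}\nu_{ipl}=N-|F|$.

Use $\min(0,c_j-B)\le c_j-B$, after which the terms in $B$ cancel. The sum of all terms, weighted by their rates, is then at most
$$\sum_{i,j\in F}e_{pi}(j)-\alpha_1(N-|F|)\sum_{i\in F}c_i+\sum_{i\in F}\Lambda_{ip}.$$
Multiply by $w_p$ and sum over $p$. By Lemma 4 and (2), the total is nonpositive. In particular, $\mathbb E\,\partial\Psi\le0$.

Since the total is nonpositive, the positive terms sum to at most the absolute sum of the negative terms, with the lowered rates. We bound the latter for each $p$.

- Terms of the first kind contribute at most $N(N-|F|)B$.
- Every other term belongs to a token $i$ and is at least $-M_i$, where $M_i=(1+\alpha_1)c_i+\frac{\alpha_2}N\sum_{j\in F}d(i,j)$. The terms belonging to $i$ have total rate at most $2N$, and $\sum_iM_i\le2NG_p(F)$.

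So the negative terms of $p$ have absolute sum at most $4N^2\Psi_p$. It follows that $\mathbb E(\partial\Psi)^+\le4N\Psi/W$.

Each proposal is kept with probability at least $1-2/L$. The true expected change is therefore at most
$$\mathbb E(\partial\Psi)^+-\Big(1-\frac2L\Big)\mathbb E(\partial\Psi)^-\le\frac2L\,\mathbb E(\partial\Psi)^+\le\frac{8N}{LW}\Psi.\qquad\square$$

### Proof of Lemma 6

Let $M$ be $1+|U|/N$ plus the number of openings so far. Then $|C|+|U|/N\le M$. Initially $|U|\le Nk+|\Phi|$, so $M\le k+2$.

Let $Y$ be the change in $M$ under a proposal. Since $|R|\le LN$, we have $-L\le Y\le1$. Every token is proposed for deletion at rate $N$, so $W\,\mathbb EY=\sum_j(r_j-1)$.

If $r_j>1$, then opening $j$ deletes exactly $LN$ tokens and gives $Y=-(L-1)$. Hence $\mathbb EY\le\mathbb EY^-/(L-1)$, or equivalently $\mathbb EY^+\le\frac L{L-1}\mathbb EY^-$.

Step 3(c) applies exactly when $Y>0$. Let $Y'$ be the actual change in $M$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
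$$L^2\,\mathbb E\big[e^{Y'/L^2}-1\big]\le\Big(1-\frac2L\Big)\Big(1+\frac1{L^2}\Big)\mathbb EY^+-\Big(1-\frac1L\Big)\mathbb EY^-\le0,$$
where the last step uses $(L-2)(L^2+1)\le L(L-1)^2$. Thus $e^{M/L^2}$ is a supermartingale, and Markov's inequality gives the lemma. $\square$

### Proof of Lemma 7

We follow the rounding of [10]. Give each token mass $y_i=1/N$. For every $p$ and $1\le s\le|F_p|$, declare the set of the $s$ tokens of $F_p$ nearest to $p$ to be *pending*. We also maintain a family of disjoint *active* sets of mass $1$, which is initially empty. Distances and diameters in this proof are Euclidean, not squared.

Repeat the following operations, giving priority to the first.

1. If a pending set $E$ has mass $1$, it stops being pending. If it meets an active set of diameter at most $2\operatorname{diam}E$, discard it. Otherwise deactivate the active sets that it meets, and make it active.
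2. Suppose two tokens with masses in $(0,1)$ lie in the same active set, or both lie outside all active sets. Transfer mass between them until one becomes integral or a pending set reaches mass $1$. Choose the direction randomly so that the expected change is zero.

Each operation of type 2 fixes a coordinate or triggers an operation of type 1, so there are polynomially many operations. An active set cannot contain exactly one fractional token. Hence at most one token is fractional at the end. Let $C'$ be the support of $y$. Total mass is preserved, so $|C'|\le\lceil|U|/N\rceil$.

If $E$ was ever active, then every token of $E$ is within distance $2\operatorname{diam}E$ of $C'$. This follows by backward induction on activation time. Either $E$ is active at the end and meets $C'$, or it meets a later active set of less than half its diameter. Consequently, every set $E$ that stops being pending has a token within distance $4\operatorname{diam}E$ of $C'$. The same holds for a set that ends pending with positive mass.

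The mass of $E$, stopped when $E$ ceases to be pending, is a martingale in $[0,1]$. Its final value is therefore positive with probability at least its initial mass.

Let $\rho_1\le\rho_2\le\cdots$ be the distances from $p$ to the tokens of $F_p$. The $s$-th set of $p$ has diameter at most $2\rho_s$, so $\Pr[d(p,C')\le81\rho_s^2]\ge s/N$. Thus $d(p,C')$ is stochastically dominated by a variable that puts probability $1/N$ on each $81\rho_s^2$ and the rest on $\infty$. Taking the minimum with $d(p,C)$ proves the lemma. $\square$

### Proof of Lemma 8

By Lemma 5, the expected potential after step 3 is at most $e^{8\ell/L}\alpha LP_k\le e^\epsilon\alpha LP_k$.

In each iteration, a remaining token is deleted with probability at least $N/(2W)$. It therefore survives step 3 with probability at most $e^{-\ell/2}\le\epsilon/81$. Lists only shrink, so Lemma 7 bounds the expected output cost by
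$$e^\epsilon\alpha LP_k+\epsilon LP_k\le(\alpha+4\epsilon)LP_k .$$
By Markov's inequality, with probability at least $\epsilon/(1+\epsilon)$ the cost is at most $(1+\epsilon)(\alpha+4\epsilon)LP_k\le(\alpha+7\epsilon)LP_k$. By Lemmas 6 and 7, the bound on the number of centers fails with probability at most $\epsilon/4$. Both bounds therefore hold with probability at least $\epsilon/2$. $\square$

### Proof of Lemma 9

Let $c_1^*,\dots,c_j^*$ be optimal centers with clusters $P_1^*,\dots,P_j^*$. The centers are distinct and the clusters are nonempty, since $Opt_{j-1}>Opt_j$. Call $h$ *cheap* if
$$\Delta(P_h^*,C)+\Delta(P_h^*,\{c_h^*\})\le\frac\delta{800}Opt_j .$$
The left sides sum to at most $4Opt_j$, so at most $t$ indices are not cheap. For cheap $h$, let $s_h$ be a center of $C$ nearest to $c_h^*$. For all other $h$, let $s_h=c_h^*$.

Let $h$ be cheap, and let $n_h$ be the total weight of $P_h^*$. Then $n_h\,d(s_h,c_h^*)\le\frac\delta{400}Opt_j$. Reassigning $P_h^*$ to another center $c_g^*$ gives a solution with $j-1$ centers, so
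$$\delta\,Opt_j<\Delta(P_h^*,\{c_g^*\})-\Delta(P_h^*,\{c_h^*\})\le\frac\delta{800}Opt_j+2n_h\,d(c_h^*,c_g^*).$$
Hence $n_h\,d(c_h^*,c_g^*)\ge\frac\delta4Opt_j$. For every $h$ and every $g\ne h$, we conclude that
$$\|s_h-c_h^*\|\le\tfrac1{10}\|c_h^*-c_g^*\|.$$
In particular, the $s_h$ are distinct. At least $j-t$ of them lie in $C$, so $\{s_1,\dots,s_j\}$ arises from a swap of the stated size.

Suppose that the Lloyd step assigns $p\in P_h^*$ to $s_g$ with $g\ne h$. Then
$$\|p-c_g^*\|\le\|p-c_h^*\|+\tfrac15\|c_h^*-c_g^*\|\le\tfrac65\|p-c_h^*\|+\tfrac15\|p-c_g^*\|,$$
so $d(p,c_g^*)\le\frac94d(p,c_h^*)$. Serving the cluster of each $s_g$ by $c_g^*$ therefore costs at most $\frac94Opt_j$, and the Lloyd step does at least as well. $\square$
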